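\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Sharp Thresholds for Minimax Structured Normal Means Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the signal strength needed to identify a member of an arbitrary finite family of vectors from one observation in Gaussian noise. Krishnamurthy (2015) gave necessary and sufficient conditions in terms of a sum of exponentiated distances. They differ by a factor of two in signal strength, and that sum cannot resolve the gap. We close the gap with a new functional, the \emph{core width}, which is a max--min of Gaussian widths and can be computed greedily. For every family, it locates the minimax threshold to within an absolute constant divided by the minimum distance. Applied to a Cartesian power of the family, it gives the signal strength for error probability $\delta$ up to a factor $1+O(1/\sqrt{\log(1/\delta)})$, uniformly over all families. Maximum likelihood can miss this threshold by a factor of two, so we construct an estimator that attains it. We also obtain sharp constants for non-interactive experimental design, and we evaluate the threshold for sparse sets and for the stars of any connected graph.
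\end{abstract}

\section{Introduction}
\label{sec:intro}

Many problems in high-dimensional statistics ask which of finitely many patterns lies behind a noisy observation. The pattern may be a set of active coordinates, a submatrix, a clustering, or a subgraph of a network. In such problems the probability of error often falls from nearly one to nearly zero as the signal strength crosses a threshold, and a basic task is to find that threshold.

Two kinds of answer are available. For several highly symmetric families, specialized arguments give the threshold with its exact constant~\cite{bis,bnst,hwx}. For a general family, Krishnamurthy~\cite{krish} gives upper and lower bounds in terms of a single geometric quantity, but these leave a factor of two in signal strength. When measurements can be allocated across coordinates, this becomes a factor of four in the budget. In this paper we give an answer that is both general and exact in the constant.

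We use the framework of~\cite{krish}, with the signal strength written explicitly. A \textbf{structured normal means problem} is specified by a family $\Vcal=\{v_1,\ldots,v_M\}\subset\RR^d$ of $M\ge2$ distinct vectors and a number $\mu>0$. Under $\PP_j$ we observe
\begin{align*}
y=\mu v_j+z,\qquad z\sim\Ncal(0,I_d).
\end{align*}
An estimator $T$, possibly randomized, maps $y$ to an index. The \textbf{minimax risk} and the \textbf{critical signal strength} at level $\delta\in(0,1)$ are
\begin{align*}
\Rcal(\Vcal,\mu)=\inf_T\max_{j\in[M]}\PP_j[T(y)\ne j],\qquad
\mu_\delta(\Vcal)=\inf\{\mu>0:\Rcal(\Vcal,\mu)\le\delta\}.
\end{align*}
This is the \textbf{isotropic setting}. The risk is nonincreasing in $\mu$, since an estimator may add noise to its input.

In the \textbf{experimental design setting}, we first choose $B\in\RR_+^d$ with $\|B\|_1\le\tau$ and then observe coordinate $i$ with noise variance $1/B(i)$. After rescaling coordinates, this is the isotropic problem for $\Vcal_B=\{\diag(B)^{1/2}v_j\}_{j\in[M]}$. We call $B$ \emph{separating} if these $M$ vectors are distinct. Any other design has risk at least $1/2$, so for $\delta<1/2$ we set
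\begin{align*}
\mu_\delta(\Vcal,\tau)=\inf\{\mu_\delta(\Vcal_B): B\text{ separating},\ \|B\|_1\le\tau\}.
\end{align*}

Our contributions are as follows.
\begin{enumerate}
\item We define the core width $\Gamma(\Vcal)$ and show that, for every family, the minimax risk passes from near one to near zero at $\mu=\Gamma(\Vcal)\pm O(1/\Delta)$, where $\Delta$ is the minimum distance. The order of this window is optimal. We also determine $\mu_\delta(\Vcal)$ up to a factor $1+o(1)$ as $\delta\to0$, uniformly over families (Theorem~\ref{thm:main}).
\item We give an estimator that attains the threshold without any symmetry assumption. Its analysis shows that, up to a small change in signal strength and risk, a least favorable prior can be taken uniform on a subfamily (Theorem~\ref{thm:list}).
\item We extend the sharp constant to experimental design. We give a convex program for the design, and we show that uniform sampling attains the sharp threshold whenever the family treats all coordinates symmetrically (Theorem~\ref{thm:design} and Corollary~\ref{cor:uniform}).
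\item We compute the threshold in examples. In particular, we obtain the exact constant for the stars problem and remove the restriction on degrees imposed in~\cite{krish}.
\end{enumerate}

Throughout, $[M]=\{1,\ldots,M\}$, $\|\cdot\|$ is the Euclidean norm, and $\Delta=\Delta(\Vcal)=\min_{j\ne k}\|v_j-v_k\|$. We write $\Phi$ for the standard normal distribution function and $q_\delta=\Phi^{-1}(1-\delta)$, so that $q_\delta\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$. The Cartesian power $\Vcal^N\subset\RR^{Nd}$ consists of all concatenations of $N$ members of $\Vcal$. Logarithms are natural.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{krish}. It introduces the Exponentiated Distance Function (EDF)
\begin{align*}
W(\mu\Vcal,\alpha)=\max_{j\in[M]}\sum_{k\ne j}\exp\left(-\mu^2\|v_j-v_k\|^2/\alpha\right),
\end{align*}
and its main theorem states that
\begin{align}
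W(\mu\Vcal,8)\le\delta\ \Rightarrow\ \Rcal(\Vcal,\mu)\le\delta,\qquad
W(\mu\Vcal,2(1-\delta))\ge2^{\frac1{1-\delta}}-1\ \Rightarrow\ \Rcal(\Vcal,\mu)\ge\delta.
\label{eq:edf}
\end{align}
The constants $8$ and $2$ account for the factor of two in $\mu$. Moreover, the second implication needs $W>1$ however small $\delta$ is, so it does not capture the cost of high confidence. Goldenshluger, Juditsky and Nemirovski~\cite[Proposition 3.3]{gjn} combine shifted pairwise tests, which in this model replaces the largest row sum in $W(\mu\Vcal,8)$ by a Perron eigenvalue. That bound is also not sharp: for the standard basis of $\RR^d$ it requires $\mu\approx\sqrt{4\log d}$, while the threshold is $\sqrt{2\log d}$.

Exact constants are known for sparse vectors~\cite{bnst}, submatrices~\cite{bis} and hidden communities~\cite{hwx}, among others. When a symmetry group acts transitively on the family, the maximum likelihood estimator (MLE) is minimax~\cite{krish}; Esposito~\cite{esposito} expresses the risk in such cases through maximal leakage. General results on planted subgraphs~\cite{mnssz,lprz} concern mean squared error under a given prior in Bernoulli noise. The difficulty addressed here is that, without symmetry, neither the least favorable prior nor the optimal estimator is known in advance.

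Gaussian widths are a standard tool in this area. They locate phase transitions for convex recovery~\cite{almt} and are closely tied to estimation under squared loss~\cite{pz,zadik}. Most relevant to us, Katz-Samuels, Jain, Karnin and Jamieson~\cite{kjkj} replace the union bound in linear bandits by the width of a set of differences, each divided by its gap. They show that this width governs the non-interactive MLE up to constant factors. The local width defined below is the analogue of their quantity in our model. What we add is the max--min over subfamilies and the proof that it gives the threshold over \emph{all} estimators, with constant one.

In coding theory, Tillich and Z\'emor~\cite{tz} used Gaussian isoperimetry to show that the error probability of maximum likelihood decoding has a sharp transition when the minimum distance is large. Lemma~\ref{lem:amplify} adapts their argument to the minimax rule. Pernice, Sprumont and Wootters~\cite{psw} pass from list decoding to unique decoding on the $q$-ary symmetric channel, and our estimator also goes through a list. Two other ingredients are borrowed. The max--min and its greedy evaluation are modeled on the degeneracy of a graph~\cite{mb}, and we split one Gaussian observation into two independent ones as in data fission~\cite{fission}.

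For experimental design, \cite{krish} minimizes the EDF over designs and gives a condition under which uniform sampling is a minimizer; Castro and T\'anczos~\cite{ct} have a related result for symmetric classes. Optimizing the EDF inherits the gap in~\eqref{eq:edf}. We optimize a conditional entropy instead, using the I-MMSE identity~\cite{gsv} and a concavity theorem of Payar\'o and Palomar~\cite{pp}.

\section{Main Results}
\label{sec:results}

We first state the threshold, then describe the estimator behind it, and finally treat experimental design. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Sharp Bounds on the Isotropic Minimax Risk}

For a subfamily $S\subseteq\Vcal$ with $|S|\ge2$ and a vector $v\in S$, let
\begin{align*}
F_{v,S}(z)=\max_{u\in S\setminus\{v\}}\frac{2\langle z,u-v\rangle}{\|u-v\|^2}.
\end{align*}
If $y=\mu v+z$, then $\|y-\mu u\|^2-\|y-\mu v\|^2=\mu^2\|u-v\|^2-2\mu\langle z,u-v\rangle$. So, apart from ties of probability zero, the MLE over $S$ errs exactly when $F_{v,S}(z)>\mu$.

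\begin{definition}
The \textbf{local width} of $v$ in $S$ is $w(v,S)=\EE F_{v,S}(z)$. The \textbf{core width} of $\Vcal$ is
\begin{align*}
\Gamma(\Vcal)=\max_{S\subseteq\Vcal,\ |S|\ge2}\ \min_{v\in S}\ w(v,S).
\end{align*}
\end{definition}

The local width is nonnegative. It is twice the Gaussian width of the image of $S\setminus\{v\}$ under inversion in the unit sphere centered at $v$. The core width is large when there is a subfamily in which \emph{every} member is hard to tell apart from the others. Our main theorem says that such subfamilies are the only obstruction to recovery.

\begin{theorem}
\label{thm:main}
Let $\Vcal$ be any family, with minimum distance $\Delta$.
\begin{enumerate}[(a)]
\item For all $\mu>0$ and $t\ge0$,
\begin{align*}
\mu\ge\Gamma(\Vcal)+\frac{12+t}{\Delta}\quad&\Longrightarrow\quad\Rcal(\Vcal,\mu)\le\Phi(-t/2),\\
\mu\le\Gamma(\Vcal)-\frac{t}{\Delta}\quad&\Longrightarrow\quad\Rcal(\Vcal,\mu)\ge1-e^{-t^2/8}.
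\end{align*}
\item For all $\delta\in(0,1/2)$, with $N=\lceil1/\delta\rceil$,
\begin{align*}
\Gamma(\Vcal^N)-\frac5\Delta\le\mu_\delta(\Vcal)\le\Gamma(\Vcal^N)+\frac{12}\Delta,
\qquad\text{and}\qquad
\left|\frac{\Gamma(\Vcal^N)}{\mu_\delta(\Vcal)}-1\right|\le\frac6{q_\delta}.
\end{align*}
\end{enumerate}
\end{theorem}

For a sequence of families, part (a) describes two regimes. If $\Gamma\Delta\to\infty$, then for each fixed $\epsilon>0$ the risk tends to zero when $\mu\ge(1+\epsilon)\Gamma$ and to one when $\mu\le(1-\epsilon)\Gamma$. If $\Gamma\Delta$ stays bounded, there is no such transition. In that case part (a) and the two-point bound
\begin{align}
\Rcal(\Vcal,\mu)\ge\Phi(-\mu\Delta/2)
\label{eq:twopoint}
\end{align}
show that the risk tends to zero if and only if $\mu\Delta\to\infty$.

Part (b) covers both regimes and all small error levels at once. Its additive error does not depend on $\delta$, and its relative error does not depend on $\Vcal$. In particular, $\delta$ may tend to zero at any rate along the sequence. We show in Section~\ref{sec:examples} that the transition can have width of order $1/\Delta$, and that neither constant in~\eqref{eq:edf} can be improved, so a new functional was needed.

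The definition of $\Gamma$ ranges over exponentially many subfamilies, but the next result makes it manageable.

\begin{proposition}
\label{prop:width}
\begin{enumerate}[(i)]
\item $\Gamma(\Vcal)$ is the minimum of $\max_{j<M}w(v_j,\{v_j,\ldots,v_M\})$ over all orderings of $\Vcal$. The minimum is attained by repeatedly deleting a vector of smallest local width in the remaining family.
\item If the isometries of $\RR^d$ that preserve $\Vcal$ act transitively on it, then $\Gamma(\Vcal)=w(v,\Vcal)$ for every $v\in\Vcal$.
\item Let $\Vcal'=\{v_j'\}_{j\in[M]}$, in any dimension, satisfy $a\|v_j-v_k\|\le\|v'_j-v'_k\|\le b\|v_j-v_k\|$ for all $j,k$, where $a>0$. Then $(a/b^2)\Gamma(\Vcal)\le\Gamma(\Vcal')\le(b/a^2)\Gamma(\Vcal)$.
\end{enumerate}
\end{proposition}

Part (i) requires $O(M^2)$ local widths. Each $F_{v,S}$ is $(2/\Delta)$-Lipschitz, so $O(\log M)$ fresh Monte Carlo samples per width estimate all of them to within $1/\Delta$ with high probability. Hence $\Gamma(\Vcal)$ can be computed to that accuracy in time polynomial in $M$ and $d$. Part (iii) applies to compressive observations $y=\mu Av_j+z$. If $A$ preserves pairwise distances up to $1\pm\epsilon$, as a Johnson--Lindenstrauss matrix with $O(\epsilon^{-2}\log M)$ rows does, then the core width changes by a factor $1+O(\epsilon)$.

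\subsection{Threshold-Optimal Recovery}
\label{ssec:estimator}

The maximum risk of the MLE is $\max_v\PP[F_{v,\Vcal}(z)>\mu]$, so by Gaussian concentration its transition occurs at $\max_vw(v,\Vcal)\pm O(1/\Delta)$. This can be twice the core width (Corollary~\ref{cor:sparse}). To prove Theorem~\ref{thm:main} we therefore need another estimator. We compare its risk with the following quantity.

\begin{definition}
The \textbf{core risk} of $\Vcal$ at signal strength $\mu$ is
\begin{align*}
\Kcal(\Vcal,\mu)=\max_{S\subseteq\Vcal,\ |S|\ge2}\ \min_{v\in S}\ \PP[F_{v,S}(z)>\mu].
\end{align*}
\end{definition}

\begin{theorem}
\label{thm:list}
Fix any family $\Vcal$, any $\mu>0$ and any $\epsilon\in(0,1)$. Put $\Lambda=\log\frac{3+\mu\Delta}{\epsilon}$ and $\mu'=\sqrt{\mu^2+32\Lambda/\Delta^2}$. Then
\begin{align*}
\Rcal(\Vcal,\mu')-\epsilon\ \le\ \Kcal(\Vcal,\mu)\ \le\ \Rcal(\Vcal,\mu).
\end{align*}
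\end{theorem}

The right inequality comes from the uniform prior on a subfamily. The left inequality is achieved by the following estimator, which receives an observation $y$ at signal strength $\mu'$. Let $h=\sqrt{8\Lambda}/\Delta$, $\nu=\sqrt{\mu^2+h^2}$ and $s=\sqrt3\,h$, so that $\nu^2+s^2=\mu'^2$.
\begin{enumerate}
\item \textbf{Order.} Starting from $S=\Vcal$, repeatedly delete a vector $v$ that minimizes $\PP[F_{v,S}(z)>\mu]$. Number the vectors in order of deletion, with $v_M$ the last one left. Write $F_j=F_{v_j,\{v_j,\ldots,v_M\}}$ for $j<M$, and $F_M\equiv-\infty$.
\item \textbf{Split.} Draw an independent $g\sim\Ncal(0,I_d)$, and set $y_1=(\nu y+sg)/\mu'$ and $y_2=(sy-\nu g)/\mu'$.
\item \textbf{List.} Form $L=\{j\in[M]:F_j(y_1-\nu v_j)\le\mu\text{ and }F_j(\nu v_j-y_1)\le\mu+2h\}$.
\item \textbf{Select.} Output an index $j\in L$ that minimizes $\|y_2-sv_j\|$.
\end{enumerate}

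We make three remarks.
\begin{enumerate}
\item The shift $\mu'-\mu$ is at most $16\Lambda/(\mu\Delta^2)$. For fixed $\epsilon$ and $\mu\Delta\to\infty$ this is $o(1/\Delta)$. So Theorem~\ref{thm:list} describes the risk curve on a finer scale than the window in Theorem~\ref{thm:main}.
\item Up to this shift and an additive $\epsilon$, uniform priors on subfamilies give lower bounds as strong as those from arbitrary priors.
\item The ordering does not depend on the data. Once it is known, the estimator runs in time $O(M^2d)$.
\end{enumerate}

The idea of the proof is as follows. Each hypothesis is tested only against those deleted after it, so the true one enters the list with probability about $1-\Kcal$ or more. The list may be long. However, the log-likelihood decreases along it, and the drop between any two entries is bounded above and below by multiples of their squared distance. Since the drops add up, entries that are $m$ places apart have squared distance at least proportional to $m$. A union bound over such a set is a geometric series, so a very weak second observation suffices to select the truth.

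\subsection{The Experimental Design Setting}

Because the relative error in Theorem~\ref{thm:main}(b) is the same for every family, it survives optimization over designs. To obtain a convex program as well, we use the largest conditional entropy
\begin{align*}
\Hcal(B,\mu)=\max_\pi H\bigl(J\ \big|\ \mu\diag(B)^{1/2}v_J+z\bigr),
\end{align*}
where $J\sim\pi$ is independent of $z$ and the maximum is over distributions on $[M]$.

\begin{theorem}
\label{thm:design}
Fix any family $\Vcal$, a budget $\tau>0$ and $\delta\in(0,1/2)$.
\begin{enumerate}[(a)]
\item With $N=\lceil1/\delta\rceil$ and the infimum taken over separating designs with $\|B\|_1\le\tau$,
\begin{align*}
\left|\frac{\inf_B\Gamma\bigl((\Vcal_B)^N\bigr)}{\mu_\delta(\Vcal,\tau)}-1\right|\le\frac6{q_\delta}.
\end{align*}
\item The function $\Hcal$ is convex in $B$. Let $\mu>0$ and $\epsilon\ge\sqrt2/q_\delta$, and let $\hat B$ minimize $\Hcal(B,(1+\epsilon)\mu)$ subject to $\|B\|_1\le\tau$. If some design with $\|B\|_1\le\tau$ has $\Rcal(\Vcal_B,\mu)\le\delta$, then
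\begin{align*}
\Rcal\bigl(\Vcal_{\hat B},(1+\epsilon)\mu\bigr)\le4(1+1/\epsilon)\exp(-\epsilon^2q_\delta^2/2).
\end{align*}
\item Suppose $\Vcal$ is invariant under a group of coordinate permutations that is transitive on $[d]$. Then the uniform design $\hat B(i)=\tau/d$ is a minimizer in (b).
\end{enumerate}
\end{theorem}

Thus, whenever some sequence of designs has vanishing risk, the convex program gives vanishing risk with $1+o(1)$ times the budget; take $\epsilon=q_\delta^{-1/2}$. For symmetric families this yields an explicit threshold.

\begin{corollary}
\label{cor:uniform}
Consider a sequence of families as in Theorem~\ref{thm:design}(c) with $\Gamma\Delta\to\infty$, and fix $\epsilon\in(0,1)$. If $\mu\ge(1+\epsilon)\sqrt{d/\tau}\,\Gamma$, the risk of the uniform design tends to zero. If $\mu\le(1-\epsilon)\sqrt{d/\tau}\,\Gamma$, the risk of every sequence of designs with budget $\tau$ is bounded away from zero.
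\end{corollary}

The symmetry condition concerns coordinates and need not make the hypotheses equivalent. It holds for $k$-sets, biclusters and balanced hierarchical clusterings (with one coordinate per pair of objects), all studied in~\cite{krish}. It also holds for the family of Section~\ref{ssec:sparse}, where the MLE can be suboptimal.

\section{Examples}
\label{sec:examples}

We give three examples. The first recovers a known threshold and shows that our window has the right order. The second shows the limits of the EDF and of the MLE. The third strengthens a corollary of~\cite{krish}. Let $m_n$ be the expected maximum of $n$ independent standard normal variables, so that $m_1=0$ and $m_n\sim\sqrt{2\log n}$.

\subsection{$k$-sets}

Let $\Vcal_k=\{\mathbf 1_A:A\subseteq[d],\ |A|=k\}$ with $1\le k<d$. Here $\Delta=\sqrt2$.

\begin{corollary}
\label{cor:ksets}
We have $\Gamma(\Vcal_k)=m_k+m_{d-k}$. Moreover, for fixed $t\in\RR$, $\Rcal(\Vcal_1,\Gamma(\Vcal_1)+t)\to\Phi(-t)$ as $d\to\infty$.
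\end{corollary}

To first order this is the familiar threshold $\sqrt{2\log k}+\sqrt{2\log(d-k)}$; see~\cite{bnst}. By Corollary~\ref{cor:uniform}, it is multiplied by $\sqrt{d/\tau}$ under the best design. The second statement shows that the window of order $1/\Delta$ in Theorem~\ref{thm:main}(a) cannot be narrowed in general.

\subsection{Sets of Size at Most $k$}
\label{ssec:sparse}

Let $\Vcal_{\le k}=\{\mathbf 1_A:A\subseteq[d],\ |A|\le k\}$ with $1\le k\le d$. Here $\Delta=1$.

\begin{corollary}
\label{cor:sparse}
We have $\Gamma(\Vcal_{\le k})=m_k+m_d$, while $\max_vw(v,\Vcal_{\le k})=2m_d$. For all $\mu,\alpha>0$,
\begin{align*}
W(\mu\Vcal_{\le1},\alpha)\le W(\mu\Vcal_{\le d},\alpha)\le\exp\bigl(W(\mu\Vcal_{\le1},\alpha)\bigr)-1,
\qquad W(\mu\Vcal_{\le1},\alpha)=de^{-\mu^2/\alpha}.
\end{align*}
\end{corollary}

When $\log k=o(\log d)$, the MLE therefore needs asymptotically twice the optimal signal strength. Also, for every $\alpha$, the EDFs of $\Vcal_{\le1}$ and $\Vcal_{\le d}$ tend to zero together and to infinity together. Yet the two thresholds are asymptotic to $\sqrt{2\log d}$ and $\sqrt{8\log d}$, the two ends of the range left open by~\eqref{eq:edf}.

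\subsection{Stars}

Let $G$ be a connected simple graph on $n\ge3$ vertices, numbered so that the degrees satisfy $D_1\le\cdots\le D_n$. The coordinates are the edges of $G$, and $v_j$ indicates the edges incident to vertex $j$. In~\cite{krish} the threshold is found up to constants when $D_n/D_1$ is bounded.

\begin{corollary}
\label{cor:stars}
There is an absolute constant $C$ such that, for every such graph, $D_2/2\le\Delta^2\le2D_2$ and
\begin{align*}
\left|\Gamma(\Vcal)-\max_{i\in[n]}\sqrt{\frac{2\log i}{D_i}}\right|\le\frac{C}{\sqrt{D_2}}.
\end{align*}
\end{corollary}

The error term has the same order as the window in Theorem~\ref{thm:main}. So the degree sequence alone locates the transition, however irregular the graph is.

\section{Discussion}

The core width gives the minimax recovery threshold, with its exact constant, for every structured normal means problem. A family is hard when it contains a subfamily all of whose members have large local width. Otherwise it has an ordering that leads to a successful estimator.

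Some questions remain. Our running times are polynomial in $M$, which is exponential in $d$ for many combinatorial families, and direct evaluation of $\Gamma(\Vcal^N)$ is expensive when $\delta$ is small. The convex program in Theorem~\ref{thm:design}(b) preserves the threshold, but we have not shown that it preserves the rate at which the error decays. Finally, our results do not cover interactive sampling, and it would be interesting to know whether a similar max--min formula holds there.

\appendix
\section{Proofs}
\label{sec:proofs}

We use the bound $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$ and the following published results. In each, $z$ is a standard Gaussian vector.
\begin{enumerate}[(F1)]
\item \emph{Isoperimetry}~\cite{blm}. If $A$ is a Borel set with $\PP[z\in A]\ge\Phi(a)$, then $\PP[\dist(z,A)<r]\ge\Phi(a+r)$ for all $r>0$.
\item \emph{Concentration}~\cite{blm}. If $F$ is $c$-Lipschitz and $t\ge0$, then $\PP[F(z)\ge\EE F(z)+t]$ and $\PP[F(z)\le\EE F(z)-t]$ are each at most $e^{-t^2/(2c^2)}$.
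\item \emph{Sudakov--Fernique}~\cite{vershynin}. If $X,X'$ are centered Gaussian vectors with $\EE(X_j-X_k)^2\le\EE(X'_j-X'_k)^2$ for all $j,k$, then $\EE\max_jX_j\le\EE\max_jX'_j$.
\item \emph{I-MMSE}~\cite{gsv}. Let $X$ be a finitely supported random vector independent of $z$, and let $\mmse(s)=\EE\|X-\EE[X\mid sX+z]\|^2$. Then $\frac{d}{ds}I(X;sX+z)=s\,\mmse(s)$ for $s>0$.
\item \emph{Concavity}~\cite[Sections III-E and IV]{pp}. For such $X$, the map $B\mapsto I(X;\diag(B)^{1/2}X+z)$ is concave on $\RR_+^d$.
\item \emph{Minimax theorem}~\cite{ferguson}. For finitely many hypotheses and $0$--$1$ loss, the minimax risk over randomized estimators equals the largest Bayes risk.
\end{enumerate}
Facts (F4)--(F6) are needed only for experimental design.

Replacing $(\Vcal,\mu)$ by $(\Vcal/\Delta,\mu\Delta)$ leaves $\Rcal$ and $\Kcal$ unchanged and multiplies $\Gamma$ and $\mu_\delta$ by $\Delta$. So in the proofs of Theorems~\ref{thm:main} and~\ref{thm:list} we take $\Delta=1$. Every $F_{v,S}$ is then $2$-Lipschitz. We write $r_{jk}=\|v_j-v_k\|$.

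\subsection{Proof of Theorem~\ref{thm:main}}

We deduce the theorem from Theorem~\ref{thm:list}, which is proved independently in Appendix~\ref{ssec:listproof}, and two lemmas. The first is the standard description of a minimax rule as a Bayes rule. For $b\in\RR^M$ define
\begin{align*}
T_{\mu,b}(y)=\argmax_{k\in[M]}\left\{\langle y,v_k\rangle-\frac\mu2\|v_k\|^2+b_k\right\}.
\end{align*}

\begin{lemma}
\label{lem:bayes}
For every $\mu>0$ there is $b\in\RR^M$ such that $T_{\mu,b}$ has maximum risk $\Rcal(\Vcal,\mu)$. Moreover, $1-\Rcal(\Vcal^N,\mu)=(1-\Rcal(\Vcal,\mu))^N$ for every $N\ge1$.
\end{lemma}

\begin{proof}
Let $p_j$ be the density of $\PP_j$. Under a prior $\pi$, the largest probability of success of any estimator is $G(\pi)=\int\max_j\pi_jp_j(y)\,dy\ge1/M$. Let $\pi$ minimize this continuous function on the simplex. Since the means are distinct, $\max_j\pi_jp_j(y)$ is attained at a unique index for almost every $y$. Let $A_j$ be the set where that index is $j$.

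By dominated convergence, the one-sided derivative of $G$ at $\pi$ in the direction $e_j-\pi$ is $\PP_j[A_j]-G(\pi)$. It is nonnegative by minimality, so $\PP_j[A_j]\ge G(\pi)>0$ for every $j$. In particular every $\pi_j$ is positive. The Bayes rule for $\pi$ is therefore $T_{\mu,b}$ with $b_j=\mu^{-1}\log\pi_j$, and its maximum risk is at most $1-G(\pi)$. Every estimator has maximum risk at least $1-G(\pi)$. So this rule is minimax and $\Rcal(\Vcal,\mu)=1-G(\pi)$.

On $\Vcal^N$, applying the rule to each block succeeds with probability at least $G(\pi)^N$ under every hypothesis. Under the prior $\pi^{\otimes N}$, the integral defining $G$ factorizes, so no estimator has average success probability above $G(\pi)^N$.
\end{proof}

The second lemma follows the isoperimetric argument of Tillich and Z\'emor~\cite{tz}. To apply it to the minimax rule, we hold $b$ fixed while the signal strength increases.

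\begin{lemma}
\label{lem:amplify}
Suppose $\Rcal(\Vcal,\mu)\le1/2$, and let $t>0$. At signal strength $\mu+t$ there is an estimator $T$ such that
\begin{align*}
\PP_j\bigl[\|v_{T(y)}-v_j\|\ge r\bigr]\le\Phi(-tr/2)\qquad\text{for all }j\in[M]\text{ and }r>0.
\end{align*}
\end{lemma}

\begin{proof}
Take $b$ from Lemma~\ref{lem:bayes}. If $T_{\mu,b}(\mu v_j+z)=j$, then $z$ lies in
\begin{align*}
C_j=\left\{x:\langle x,v_k-v_j\rangle\le\frac\mu2r_{jk}^2+b_j-b_k\text{ for all }k\right\}.
\end{align*}
Hence $\PP[z\in C_j]\ge1/2$. Let $T=T_{\mu+t,b}$. If $T((\mu+t)v_j+z)=k\ne j$, then
\begin{align*}
\langle z,v_k-v_j\rangle\ge\frac{\mu+t}2r_{jk}^2+b_j-b_k.
\end{align*}
Subtracting gives $\langle z-x,v_k-v_j\rangle\ge tr_{jk}^2/2$ for every $x\in C_j$, so $\dist(z,C_j)\ge tr_{jk}/2$. The claim follows from (F1) with $a=0$.
\end{proof}

\textbf{Part (a), lower bound:} Write $\Gamma=\Gamma(\Vcal)$ and let $S$ attain the maximum in its definition. If $\mu\le\Gamma-t$, then $w(v,S)\ge\mu+t$ for every $v\in S$, and (F2) gives $\PP[F_{v,S}(z)\le\mu]\le e^{-t^2/8}$. By Theorem~\ref{thm:list},
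\begin{align*}
\Rcal(\Vcal,\mu)\ge\Kcal(\Vcal,\mu)\ge1-e^{-t^2/8}.
\end{align*}

\textbf{Part (a), upper bound:} Let $\mu_0=\Gamma+3\ge3$. Every $S$ with $|S|\ge2$ contains a vector $v$ with $w(v,S)\le\Gamma$, so (F2) gives $\Kcal(\Vcal,\mu_0)\le e^{-9/8}<1/3$. Theorem~\ref{thm:list} with $\epsilon=1/6$ shows that the minimax risk is at most $1/2$ at signal strength
\begin{align*}
\sqrt{\mu_0^2+32\log(18+6\mu_0)}\le\mu_0+9.
\end{align*}
This inequality is equivalent to $32\log(18+6\mu_0)\le18\mu_0+81$. It holds at $\mu_0=3$ because $32\log36<115<135$, and for $\mu_0\ge3$ the left side has the smaller derivative. Thus $\Rcal(\Vcal,\Gamma+12)\le1/2$, which is the case $t=0$. For $t>0$, Lemma~\ref{lem:amplify} with $r=1$ gives $\Rcal(\Vcal,\Gamma+12+t)\le\Phi(-t/2)$. Monotonicity in $\mu$ completes part (a).

\textbf{Part (b):} The family $\Vcal^N$ also has minimum distance $1$. Since $1/\delta\le N\le1+1/\delta$ and $(1-\delta)^{1/\delta}\in[1/4,1/e]$, we have
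\begin{align*}
1/8\le(1-\delta)^N\le1/e.
\end{align*}
Apply part (a) to $\Vcal^N$ and use Lemma~\ref{lem:bayes}. At $\mu=\Gamma(\Vcal^N)+12$ we get $(1-\Rcal(\Vcal,\mu))^N\ge1/2>1/e$, so $\Rcal(\Vcal,\mu)<\delta$. For $0<\mu\le\Gamma(\Vcal^N)-5$ we get $(1-\Rcal(\Vcal,\mu))^N\le e^{-25/8}<1/8$, so $\Rcal(\Vcal,\mu)>\delta$. This proves the additive bounds.

Taking $S$ to be a closest pair in $\Kcal\le\Rcal$ gives~\eqref{eq:twopoint}, and hence $\mu_\delta(\Vcal)\ge2q_\delta$. Therefore
\begin{align*}
|\Gamma(\Vcal^N)-\mu_\delta(\Vcal)|\le12\le6\mu_\delta(\Vcal)/q_\delta.\tag*{\qed}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:list}}
\label{ssec:listproof}

Write $\Kcal=\Kcal(\Vcal,\mu)$.

\textbf{Lower bound:} Under the uniform prior on $S$, the MLE over $S$ is a Bayes rule. Its Bayes risk is the average of $\PP[F_{v,S}(z)>\mu]$ over $v\in S$. The minimax risk is at least this average, and hence at least its smallest term. Maximizing over $S$ gives $\Rcal(\Vcal,\mu)\ge\Kcal$.

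\textbf{Analysis of the estimator:} We may assume $\Kcal\le1-\epsilon$, since otherwise there is nothing to prove. Note that $\Lambda>\log3>1$, $h=\sqrt{8\Lambda}>2$ and $e^{-\Lambda}=\epsilon/(3+\mu)$. By the definition of $\Kcal$, the ordering in Section~\ref{ssec:estimator} satisfies
\begin{align}
\PP[F_j(z)>\mu]\le\Kcal\qquad\text{for every }j.
\label{eq:order}
\end{align}
Let $j^\star$ be the true index, so that $y=\mu'v_{j^\star}+z$. Then
\begin{align*}
y_1=\nu v_{j^\star}+z_1,\qquad y_2=sv_{j^\star}+z_2,
\end{align*}
where $z_1=(\nu z+sg)/\mu'$ and $z_2=(sz-\nu g)/\mu'$ are independent standard Gaussian vectors.

\emph{Step 1: the list is likely to contain the truth.} The index $M$ is always in $L$, so suppose $j^\star<M$. Let $A=\{x:F_{j^\star}(x)\le\mu\}$. By~\eqref{eq:order},
\begin{align*}
\PP[z_1\in A]\ge1-\Kcal\ge\epsilon\ge e^{-h^2/8}\ge\Phi(-h/2).
\end{align*}
The vector $-z_1$ is also standard Gaussian. By (F1), it lies within distance $h$ of $A$ with probability at least $\Phi(h/2)\ge1-e^{-\Lambda}$. On that event $F_{j^\star}(-z_1)\le\mu+2h$, because $F_{j^\star}$ is $2$-Lipschitz. The two conditions for $j^\star\in L$ are $z_1\in A$ and $F_{j^\star}(-z_1)\le\mu+2h$. Hence
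\begin{align}
\PP[j^\star\notin L]\le\Kcal+e^{-\Lambda}\le\Kcal+\epsilon/3.
\label{eq:miss}
\end{align}

\emph{Step 2: the list is spread out.} This step holds for every value of $y_1$. Put $\ell_j=\|y_1-\nu v_j\|^2/\nu$. For $j<k$ in $L$, and with $x=y_1-\nu v_j$, expanding the square gives
\begin{align*}
\ell_k-\ell_j=\nu r_{jk}^2-2\langle x,v_k-v_j\rangle.
\end{align*}
Since $k>j$, the vector $v_k$ appears in the maximum defining $F_j$. So the conditions $F_j(x)\le\mu$ and $F_j(-x)\le\mu+2h$ imply
\begin{align}
(\nu-\mu)\,r_{jk}^2\le\ell_k-\ell_j\le(\nu+\mu+2h)\,r_{jk}^2.
\label{eq:sandwich}
\end{align}
Write $L=\{j_1<j_2<\cdots\}$ and take two positions $a<b$. Apply the right inequality of~\eqref{eq:sandwich} to the pair $(j_a,j_b)$, and the left inequality to each consecutive pair between them. All distances are at least $1$, so
\begin{align*}
(\nu+\mu+2h)\,r_{j_aj_b}^2\ge\ell_{j_b}-\ell_{j_a}=\sum_{i=a}^{b-1}(\ell_{j_{i+1}}-\ell_{j_i})\ge(b-a)(\nu-\mu).
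\end{align*}
We conclude that
\begin{align}
r_{j_aj_b}^2\ge\max\left\{1,\frac{b-a}Q\right\},\qquad\text{where }Q=\frac{\nu+\mu+2h}{\nu-\mu}.
\label{eq:spread}
\end{align}
Using $\nu^2-\mu^2=h^2$, $\nu\le\mu+h$ and $h\ge2$, we also have
\begin{align*}
Q=\frac{(\nu+\mu+2h)(\nu+\mu)}{h^2}\le\frac{(2\mu+3h)(2\mu+h)}{h^2}\le(3+\mu)^2.
\end{align*}

\emph{Step 3: the second observation selects the truth.} Condition on a value of $y_1$ for which $j^\star\in L$. This fixes $L$ and leaves $z_2$ standard Gaussian. For $k\ne j^\star$, the event $\|y_2-sv_k\|\le\|y_2-sv_{j^\star}\|$ has probability $\Phi(-sr_{j^\star k}/2)\le\frac12\exp(-3\Lambda r_{j^\star k}^2)$, since $s^2/8=3\Lambda$. For each $m\ge1$, at most two entries of $L$ are $m$ places away from $j^\star$. By~\eqref{eq:spread}, the conditional probability of error is at most
\begin{align*}
\sum_{m\ge1}e^{-3\Lambda\max\{1,m/Q\}}
\le\int_0^\infty e^{-3\Lambda\max\{1,x/Q\}}\,dx
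=Q\left(1+\frac1{3\Lambda}\right)e^{-3\Lambda}
\le\frac43\cdot\frac{\epsilon^3}{3+\mu}\le\frac{4\epsilon}9.
\end{align*}
Together with~\eqref{eq:miss}, this bounds the risk by $\Kcal+7\epsilon/9$ under every hypothesis.\qed

\subsection{Proof of Proposition~\ref{prop:width}}

The local width $w(v,S)$ is nondecreasing in $S$. Fix any ordering and any $S$ with $|S|\ge2$, and let $v_j$ be the first member of $S$. Then $j<M$ and
\begin{align*}
\min_{v\in S}w(v,S)\le w(v_j,S)\le w(v_j,\{v_j,\ldots,v_M\}).
\end{align*}
So every ordering gives an upper bound on $\Gamma(\Vcal)$. In the greedy ordering, each term $w(v_j,\{v_j,\ldots,v_M\})$ is the smallest local width in a subfamily, so it is at most $\Gamma(\Vcal)$. This proves (i).

Monotonicity also gives $\min_vw(v,\Vcal)\le\Gamma(\Vcal)\le\max_vw(v,\Vcal)$. Under the hypothesis of (ii) the two ends are equal, by orthogonal invariance of $z$.

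For (iii), expanding squares shows that nonzero vectors $x,x'$ satisfy
\begin{align*}
\left\|\frac{x}{\|x\|^2}-\frac{x'}{\|x'\|^2}\right\|=\frac{\|x-x'\|}{\|x\|\,\|x'\|}.
\end{align*}
Fix $j$ and let $X_k=2\langle z,v_k-v_j\rangle/r_{jk}^2$ for $k\ne j$. By this identity, $X_k-X_l$ has standard deviation $2r_{kl}/(r_{jk}r_{jl})$. Passing to $\Vcal'$ multiplies each such standard deviation by a factor in $[a/b^2,b/a^2]$. By (F3), each local width in $\Vcal'$ lies between $a/b^2$ and $b/a^2$ times the corresponding one in $\Vcal$. Taking the max--min finishes the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:design} and Corollary~\ref{cor:uniform}}

\textbf{Part (a):} For each separating $B$, Theorem~\ref{thm:main}(b) and $\Gamma\ge0$ give
\begin{align*}
\max\{0,1-6/q_\delta\}\,\mu_\delta(\Vcal_B)\le\Gamma\bigl((\Vcal_B)^N\bigr)\le(1+6/q_\delta)\,\mu_\delta(\Vcal_B).
\end{align*}
Now take infima over $B$. The number $\mu_\delta(\Vcal,\tau)$ is finite because the uniform design is separating. It is positive by~\eqref{eq:twopoint}, since $\Delta(\Vcal_B)\le\sqrt\tau\,\Delta(\Vcal)$.

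\textbf{Part (b):} For a fixed prior, $H(J\mid y)=H(J)-I(v_J;y)$ is convex in $B$ by (F5). It is also jointly continuous in $B$ and the prior. So $\Hcal$ is convex and continuous in $B$, and a minimizer exists. Every probability vector $p$ satisfies $1-\max_jp_j\le-\log\max_jp_j\le H(p)$. Applying this to the posterior bounds the Bayes risk by $H(J\mid y)$. By (F6), for every design $B$ and signal strength $s$,
\begin{align}
\Rcal(\Vcal_B,s)\le\Hcal(B,s).
\label{eq:entropy}
\end{align}

Now let $B$ satisfy $\|B\|_1\le\tau$ and $\Rcal(\Vcal_B,\mu)\le\delta$. This design is separating. For the purpose of bounding $\Hcal(B,(1+\epsilon)\mu)$, rescale so that $\Delta(\Vcal_B)=1$. Then $\mu\ge2q_\delta$ by~\eqref{eq:twopoint}, and so $\epsilon\mu\ge\sqrt8$. Let $X$ have any distribution on $\Vcal_B$. The estimator of Lemma~\ref{lem:amplify} has squared error either $0$ or at least $1$. Integrating its tail bound gives, for $t\ge\sqrt8$,
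\begin{align*}
\mmse(\mu+t)\le\int_0^\infty\frac12e^{-t^2\max\{1,x\}/8}\,dx=\frac12\left(1+\frac8{t^2}\right)e^{-t^2/8}\le e^{-t^2/8}.
\end{align*}
Since $X$ is finitely supported, $H(X\mid sX+z)\to0$ as $s\to\infty$. So (F4) yields
\begin{align*}
H\bigl(X\mid(1+\epsilon)\mu X+z\bigr)&=\int_{\epsilon\mu}^\infty(\mu+t)\mmse(\mu+t)\,dt\\
&\le\left(1+\frac1\epsilon\right)\int_{\epsilon\mu}^\infty te^{-t^2/8}\,dt
=4\left(1+\frac1\epsilon\right)e^{-\epsilon^2\mu^2/8}.
\end{align*}
The prior was arbitrary and $\mu\ge2q_\delta$, so $\Hcal(B,(1+\epsilon)\mu)\le4(1+1/\epsilon)e^{-\epsilon^2q_\delta^2/2}$. The minimizer $\hat B$ satisfies the same bound, and~\eqref{eq:entropy} gives the claim.

\textbf{Part (c):} Applying a permutation in the group to $B$ only relabels coordinates and hypotheses, so it leaves $\Hcal$ unchanged. By convexity, averaging a minimizer over the group gives another minimizer. By transitivity, this average is a constant vector with entries at most $\tau/d$. Raising the entries to $\tau/d$ cannot increase $\Hcal$, by the data processing inequality.\qed

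\textbf{Corollary~\ref{cor:uniform}:} The uniform design gives the isotropic problem for $\Vcal$ at signal strength $\mu\sqrt{\tau/d}$. So the first claim follows from Theorem~\ref{thm:main}(a). For the second, suppose that along a subsequence some designs have risk $\delta\to0$. Then $q_\delta\to\infty$. By Theorem~\ref{thm:design}(b,c), the uniform design has vanishing risk at signal strength $(1+\epsilon)\mu\le(1-\epsilon^2)\sqrt{d/\tau}\,\Gamma$. But Theorem~\ref{thm:main}(a) shows that this risk tends to one, a contradiction.\qed

\subsection{Calculations for the examples}

Fix $A\subseteq[d]$ and put $a=\max_{i\notin A}z(i)$ and $b=\max_{i\in A}(-z(i))$, where an empty maximum is $-\infty$. Suppose $A'\ne A$ is obtained from $A$ by adding $p$ elements and removing $p'$. Then, omitting any term with coefficient zero,
\begin{align}
\frac{2\langle z,\mathbf 1_{A'}-\mathbf 1_A\rangle}{\|\mathbf 1_{A'}-\mathbf 1_A\|^2}\le\frac{2(pa+p'b)}{p+p'}.
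\label{eq:swap}
\end{align}
When $p,p'\le1$, a suitable choice of $A'$ gives equality.

\textbf{$k$-sets:} Here $p=p'$, so $F_{\mathbf 1_A,\Vcal_k}=a+b$, with mean $m_{d-k}+m_k$. Proposition~\ref{prop:width}(ii) gives the formula for $\Gamma$. The minimax risk equals $\PP[a+b>\mu]$, because this number is both the maximum risk of the MLE and a lower bound on $\Kcal$. For $k=1$, the variable $b$ is standard normal and $a-m_{d-1}\to0$ in probability, which gives the stated limit.\qed

\textbf{Sets of size at most $k$:} Let $|A|=n\ge1$, and consider only competitors of size at most $n$. These have $p\le p'$, so~\eqref{eq:swap} gives
\begin{align*}
F_{\mathbf 1_A,\Vcal_{\le n}}=\max\{a+b,2b\}=b+\max\{a,b\}.
\end{align*}
The variable $\max\{a,b\}$ is a maximum of $d$ independent standard normals. Hence $w(\mathbf 1_A,\Vcal_{\le n})=m_n+m_d$. Choosing a largest set in each subfamily shows that $\Gamma(\Vcal_{\le k})\le m_k+m_d$.

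For the reverse inequality take $S=\Vcal_{\le k}$. Sets of size $k$ have local width $m_k+m_d$. For a smaller set, every single addition or removal is allowed, so $F_{\mathbf 1_A,S}=2\max\{a,b\}$ and the local width is $2m_d\ge m_k+m_d$. This proves both width formulas.

With $x=e^{-\mu^2/\alpha}$, the EDF of $\Vcal_{\le1}$ is $\max\{dx,\,x+(d-1)x^2\}=dx$. The EDF of $\Vcal_{\le d}$ is $(1+x)^d-1$, which lies between $dx$ and $e^{dx}-1$.\qed

\textbf{Stars:} Let $\gamma=\max_i\sqrt{2\log i/D_i}$, and write $j\sim k$ for adjacency. We have $r_{jk}^2=D_j+D_k-2\cdot\mathbf 1[j\sim k]$. Let $k<j$. If $D_j\ge2$, then $r_{jk}^2\ge D_j-1\ge D_j/2$. If $D_j=1$, then both vertices are leaves. They are not adjacent, since $G$ is connected and $n\ge3$, so $r_{jk}^2=2$. In both cases $r_{jk}^2\ge D_j/2$. Together with $r_{12}^2\le2D_2$, this gives the bounds on $\Delta$.

\emph{Upper bound on $\Gamma$.} We apply Proposition~\ref{prop:width}(i) with the ordering $v_n,\ldots,v_1$. Fix $j\ge2$. Let $g_k=\langle z,v_k\rangle/\sqrt{D_k}$, a standard normal variable. For $k<j$,
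\begin{align*}
\frac{2\langle z,v_k-v_j\rangle}{r_{jk}^2}=c_kg_k-\frac{2\sqrt{D_j}}{r_{jk}^2}\,g_j,\qquad
c_k=\frac{2\sqrt{D_k}}{r_{jk}^2}=\frac{2\sqrt{D_k}}{D_j+D_k}\left(1+\frac{2\cdot\mathbf 1[j\sim k]}{r_{jk}^2}\right).
\end{align*}
Both $c_k$ and $2\sqrt{D_j}/r_{jk}^2$ are at most $4/\sqrt{D_j}$. Divide the indices $k<j$ into neighbors and non-neighbors of $j$, and let $\rho(k)$ be the rank of $k$, in increasing order, within its class. Then $\rho(k)\le k$ always, and $\rho(k)\le D_j$ for neighbors. Using $\sqrt{2\log k}\le\gamma\sqrt{D_k}$ and $2\sqrt{D_k}/(D_j+D_k)\le1/\sqrt{D_j}$, we get
\begin{align*}
c_k\sqrt{2\log\rho(k)}\le\frac{2D_k\gamma}{D_j+D_k}+\frac1{\sqrt{D_j}}\cdot\frac4{D_j}\sqrt{2\log D_j}\le\gamma+\frac4{\sqrt{D_j}}.
\end{align*}
Let $\xi=\max_{k<j}\bigl(g_k-\sqrt{2\log\rho(k)}\bigr)_+$. Each rank occurs at most twice, so for $t\ge1$ a union bound gives
\begin{align*}
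\PP[\xi>t]\le\sum_{i\ge1}e^{-(\sqrt{2\log i}+t)^2/2}\le e^{-t^2/2}\sum_{i\ge1}\frac1i\,e^{-\sqrt{2\log i}}.
\end{align*}
The series converges, so $\EE\xi$ is bounded by an absolute constant. Therefore
\begin{align*}
w(v_j,\{v_1,\ldots,v_j\})\le\gamma+\frac{4(1+\EE\xi+\EE|g_j|)}{\sqrt{D_j}}\le\gamma+\frac C{\sqrt{D_2}}.
\end{align*}

\emph{Lower bound on $\Gamma$.} Let $i\ge2$ attain the maximum in $\gamma$, and put $x=\sqrt{2\log i}$. If $x\le2$, then $\gamma\le2/\sqrt{D_2}$ and the bound follows from $\Gamma\ge0$. Otherwise set $\mu=(x-2)/\sqrt{D_i}$ and $\PP_0=\Ncal(0,I_d)$. For $k\le i$ we have $\mu\sqrt{D_k}\le x-2$. Under $\PP_k$, on the event $g_k\le1$,
\begin{align*}
\log\frac{d\PP_k}{d\PP_0}(y)=\mu\sqrt{D_k}\,g_k+\frac{\mu^2D_k}2\le(x-2)+\frac{(x-2)^2}2=\log i-x.
\end{align*}
So every estimator satisfies $\PP_k[T=k]\le\Phi(-1)+ie^{-x}\,\PP_0[T=k]$. The average of the right side over $k\le i$ is at most $\Phi(-1)+e^{-2}<1/2$. Hence $\Rcal(\Vcal,\mu)>1/2$, and Theorem~\ref{thm:main}(a) with $t=0$ forces $\mu<\Gamma+12/\Delta$. It follows that $\Gamma\ge\gamma-(2+12\sqrt2)/\sqrt{D_2}$.\qed

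\end{document}
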